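# A Short Proof of the Probabilistic Bound on the Membership Set with a Periodic Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitamura and Fujisaki bounded the diameter of the membership set, with an explicit confidence, for a linear regression with bounded disturbance and $l_2$ bounded parameter uncertainty. They assume that the regressor is deterministic, periodic, and persistently exciting, and that the disturbances and uncertainties are mutually independent with tight bounds. A shorter proof is given here under the same assumptions and with the same constants. Over one period, the predicted outputs lie in a box whose sides are determined by sample ranges. The diagonal of the box controls the diameter, and its sides are independent. The confidence is an $n$-th power, $n$ being the period, and its base must be replaced by zero when negative. An example shows that this correction is necessary.

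**Key Words:** Set membership identification, diameter, sample range, periodic regressor, finite sample bound.

## 1. Introduction

When the noise in a regression is bounded, each measurement excludes some parameter values, and those that remain form the membership set. Bai, Tempo, and Cho$^{1),2)}$ studied the distribution of its size under random disturbance and its convergence to a point; see also Akçay$^{3)}$. Kitamura and Fujisaki$^{4)}$ allowed the parameter itself to be perturbed. Their main theorem gives an explicit finite sample bound for a periodic, persistently exciting regressor and independent, tightly bounded perturbations. Later work treats persistently exciting regressors more generally$^{5)}$, as well as regressors generated by a dynamical system$^{6),7)}$. The analyses for dynamical systems use covering nets and stopping times, and give bounds of a different form.

This paper gives a short proof of that main theorem, Theorem 2 of reference 4). The original proof, the simplest one known to me, first locates each estimate relative to the true parameter by two mirror-image chains of inequalities. It then passes to pairs of estimates and applies a norm bound for a pseudoinverse. All of these steps are replaced here by one observation: intervals of equal length intersect in an interval that is shorter by the range of their centers. The resulting inequality holds for every realization of the data. It also contains the deterministic bound that is proved separately in reference 4).

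Two ingredients are borrowed. The grouping of samples by their position in the period, and the count of near-extreme samples in each group, come from reference 4). The observation about intervals is classical in estimating the center of a uniform distribution. I have not seen the full texts of references 1)–3) and 5), where it may well appear, and I claim no priority for it. The contribution is the shorter route to the theorem.

Section 2 fixes the notation. Section 3 proves the deterministic inequality, and Section 4 deduces the probabilistic bound. These two proofs use no result from the literature. Section 5 gives a numerical example, and Appendix A explains the one correction that the original statement needs.

## 2. The Membership Set

The data are generated by

$$y_i=\phi_i^T(\theta+\eta_i)+v_i,\qquad |v_i|\le\epsilon,\quad \|\eta_i\|\le\delta, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. The outputs $y_i\in\mathbf R$, the regressors $\phi_i\in\mathbf R^m$, and the bounds $\epsilon,\delta\ge0$ are known. The parameter $\theta$, the disturbances $v_i$, and the uncertainties $\eta_i$ are unknown. Write

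$$w_i\doteq v_i+\phi_i^T\eta_i,\qquad b_i\doteq\epsilon+\delta\|\phi_i\|,$$

so that $y_i=\phi_i^T\theta+w_i$. The membership set after $N$ samples is

$$\Omega^N\doteq\{\hat\theta\in\mathbf R^m:\ |y_i-\phi_i^T\hat\theta|\le b_i,\ \ i=1,\dots,N\}. \tag{2}$$

This is the set $\Omega_1^N(\epsilon,\delta)$ for which the theorem of reference 4) is stated. As $(v,\eta)$ runs over the convex set allowed by (1), the value $v+\phi_i^T\eta$ fills exactly $[-b_i,b_i]$. Thus $\Omega^N$ consists of the parameters that can explain the data, and it contains $\theta$.

## 3. The Diameter of the Membership Set

Let $\operatorname{dia}\Omega^N$ be the supremum of $\|\hat\theta_1-\hat\theta_2\|$ over $\hat\theta_1,\hat\theta_2\in\Omega^N$.

**Definition 1.** A regressor with period $n$ is *persistently exciting* (PE), with constants $\alpha,\beta>0$, if

$$\alpha^2\|x\|^2\le\sum_{j=1}^n(\phi_j^Tx)^2\le\beta^2\|x\|^2\qquad\text{for all }x\in\mathbf R^m. \tag{3}$$

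This is condition (10) of reference 4). The choice $x=\phi_j$ shows that $\|\phi_j\|\le\beta$.

Let $N=\ell n$ with an integer $\ell\ge1$. For $j=1,\dots,n$, the samples in $I_j\doteq\{j,j+n,\dots,j+(\ell-1)n\}$ share the regressor $\phi_j$ and the bound $b_j$. Put

$$d_j\doteq\min_{i\in I_j}(b_j-w_i)+\min_{i\in I_j}(b_j+w_i), \tag{4}$$

which is $2b_j$ minus the range of the $w_i$ over $I_j$.

**Theorem 1.** Let the regressor in (1) be PE with period $n$, and let $N=\ell n$. Then

$$\operatorname{dia}\Omega^N\le\frac1\alpha\sqrt{d_1^2+\dots+d_n^2}. \tag{5}$$

*Proof:* For every $\hat\theta\in\Omega^N$, (2) gives

$$\max_{i\in I_j}y_i-b_j\ \le\ \phi_j^T\hat\theta\ \le\ \min_{i\in I_j}y_i+b_j .$$

This interval has length $d_j$, because $y_i-w_i$ is constant on $I_j$. Hence, by (3), any $\hat\theta_1,\hat\theta_2\in\Omega^N$ satisfy

$$\alpha^2\|\hat\theta_1-\hat\theta_2\|^2\le\sum_{j=1}^n(\phi_j^T\hat\theta_1-\phi_j^T\hat\theta_2)^2\le\sum_{j=1}^n d_j^2. \qquad\square$$

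For $\ell=1$ periodicity plays no role, and $d_j=2b_j\le2(\epsilon+\delta\beta)$. Since further samples can only shrink the set, (3) alone gives

$$\operatorname{dia}\Omega^N\le\frac{2\sqrt n}{\alpha}(\epsilon+\delta\beta)\qquad(N\ge n).$$

This is the deterministic bound, Theorem 1 of reference 4).

## 4. Convergence of the Membership Set

From now on, $v_i$ and $\eta_i$ are random.

**Definition 2.** The bounds $\epsilon$ and $\delta$ are *tight* if, for all $\rho,\mu>0$, there are $p_v(\rho),p_\eta(\mu)\in(0,1]$ such that, for every $i$ and both signs,

$$\operatorname{Prob}\{\epsilon\pm v_i\le\rho\}\ge p_v(\rho),\qquad
\operatorname{Prob}\{\delta\|\phi_i\|\pm\phi_i^T\eta_i\le\mu\|\phi_i\|\}\ge p_\eta(\mu).$$

These are Definitions 2 and 3 of reference 4), except that the second condition is required here only for the regressor actually used. We write $[t]_+\doteq\max\{t,0\}$.

**Theorem 2** (Kitamura and Fujisaki$^{4)}$). Let the regressor in (1) be deterministic and PE with period $n$, and let $N=\ell n$. Suppose that $v_1,\eta_1,v_2,\eta_2,\dots$ are mutually independent and that their bounds are tight. Then, for all $\rho,\mu>0$ and with $p\doteq p_v(\rho)p_\eta(\mu)$,

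$$\operatorname{Prob}\Big\{\operatorname{dia}\Omega^N\le\frac{2\sqrt n}{\alpha}(\rho+\mu\beta)\Big\}\ \ge\ \big[1-2(1-p)^\ell\big]_+^{\,n}. \tag{6}$$

*Proof:* Put $r\doteq\rho+\mu\beta$. For $i\in I_j$ and either sign, the two summands in

$$b_j\pm w_i=(\epsilon\pm v_i)+(\delta\|\phi_j\|\pm\phi_j^T\eta_i)$$

are independent, so by tightness their sum is at most $r$ with probability at least $p$. Each minimum in (4) is taken over $\ell$ independent such sums, and so exceeds $r$ with probability at most $(1-p)^\ell$. Therefore

$$\operatorname{Prob}\{d_j\le2r\}\ge[1-2(1-p)^\ell]_+ .$$

The $d_j$ are independent, since the sets $I_j$ are disjoint. Thus all of them are at most $2r$ with at least the probability stated in (6), and in that case (5) gives $\operatorname{dia}\Omega^N\le2\sqrt n\,r/\alpha$. $\square$

In reference 4), the confidence is any positive number $c_p\le\{1-2(1-p)^\ell\}^n$. When the base is nonnegative, this is exactly (6). When the base is negative and $n$ is odd, there is no such $c_p$. When the base is negative and $n$ is even, the literal statement can fail (Appendix A). This last case has to be excluded, and the positive part does so.

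Three consequences follow under the assumptions of Theorem 2.

*Convergence.* The sets $\Omega^N$ are nested, so their diameters decrease to a limit $D$. Letting $\ell\to\infty$ in (6) shows that $D\le2\sqrt n(\rho+\mu\beta)/\alpha$ with probability one. Taking $\rho=\mu=1/k$ for $k=1,2,\dots$ gives $D=0$ with probability one.

*Number of samples.* For $p<1$, the right side of (6) is at least a prescribed $c\in(0,1)$ as soon as

$$\ell\ge\frac{\ln\{(1-c^{1/n})/2\}}{\ln(1-p)} .$$

*A smaller bound.* The proof is unchanged if $r$ is replaced by $\rho+\mu\|\phi_j\|$ on $I_j$. Hence, with the same confidence as in (6),

$$\operatorname{dia}\Omega^N\le\frac2\alpha\Big\{\sum_{j=1}^n(\rho+\mu\|\phi_j\|)^2\Big\}^{1/2}\le\frac2\alpha\big(\sqrt n\,\rho+\sqrt m\,\mu\beta\big). \tag{7}$$

The second inequality uses the triangle inequality and $\sum_j\|\phi_j\|^2\le m\beta^2$, obtained by summing (3) over the coordinate vectors. Since (3) forces $m\le n$, this bound is never larger than the one in (6).

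## 5. Numerical Example

We return to the example of reference 4). There is no disturbance, the $\eta_i$ are independent and uniform on the disk of radius $\delta=0.1$, and the regressor repeats the vectors $(1,2)^T$, $(2,3)^T$, $(3,1)^T$. Then

$$\sum_{j=1}^3\phi_j\phi_j^T=\begin{bmatrix}14&11\\11&14\end{bmatrix},$$

so that $\alpha=\sqrt3$, $\beta=5$, and $\sum_j\|\phi_j\|^2=28$. Since $\epsilon=0$, the proof of Theorem 2 applies with $\rho=0$ and $p_v=1$.

For $\mu=0.005$, the relative area of a circular segment gives

$$p=\frac1\pi\Big(\cos^{-1}0.95-0.95\sqrt{0.0975}\Big)\approx0.00666 .$$

With $\ell=608$, the confidence in (6) is just above $90\%$, and the bound on the diameter is $10\mu=0.05$. For the same samples and confidence, the first bound in (7) is $2\sqrt{28/3}\,\mu<0.031$.

## 6. Concluding Remarks

For a periodic and persistently exciting regressor, the diameter of the membership set is at most $1/\alpha$ times the diagonal of a box with sides $d_1,\dots,d_n$. One period of data gives the deterministic bound of Kitamura and Fujisaki. When the regressor is deterministic and the perturbations are mutually independent with tight bounds, a tail estimate for each side gives their probabilistic bound. The argument needs repeated regressors to form the box, so it does not give a probabilistic bound in the nonperiodic case.

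## Appendix A. The case of an orthonormal regressor

Let $m=n$, and let $\phi_1,\dots,\phi_n$ be the coordinate vectors, so that $\alpha=\beta=1$. Take $\delta=0$ and $\epsilon=1$. Let the $v_i$ be independent, equal to $1$ and to $-1$ with probability $p\in(0,1/2]$ each, and equal to $0$ otherwise. The bounds are tight with $p_v\equiv p$ and $p_\eta\equiv1$.

Here $\Omega^N$ is itself a box with sides $d_j\in\{0,1,2\}$, so (5) is an equality. Moreover, $d_j=0$ exactly when both $1$ and $-1$ occur among the $v_i$, $i\in I_j$. Choose $\rho,\mu>0$ with $2\sqrt n(\rho+\mu)<1$. The event in (6) is then $d_1=\dots=d_n=0$, and by inclusion and exclusion its probability is

$$\big\{1-2(1-p)^\ell+(1-2p)^\ell\big\}^n. \tag{8}$$

The base in (8) exceeds $1-2(1-p)^\ell$ only by $(1-2p)^\ell\le(1-p)^{2\ell}$. Thus the confidence in (6) is exact to first order in $(1-p)^\ell$ for this system.

Finally, take $n=2$, $\ell=1$, and $p=0.1$. The probability (8) is $0$, whereas $\{1-2(1-p)^\ell\}^n=0.64$. The positive part in (6) therefore cannot be omitted.
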